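# The Worst Loss Pattern for a Fluid Model of TCP CUBIC

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard throughput formula for TCP CUBIC assumes equally spaced losses. For TCP Reno this assumption gives a lower bound, and for CUBIC too, independent packet losses have been found to give more throughput than the formula. We show that the CUBIC formula is not a lower bound, and we determine the worst case at a given loss rate. We work in the fluid model with constant round trip time, without Reno mode or fast convergence, and with drop factor $0<\beta\le0.3$. For the standard value $\beta=0.3$, the smallest throughput over all loss patterns is between $0.798$ and $0.801$ times the formula. Every stationary ergodic pattern attaining the minimum doubles a fraction $\rho(\beta)$ of its loss epochs, and spreads these epochs as evenly as possible. The function $\rho$ is a devil's staircase which tends to $1/8$ as $\beta\to0$. For uncountably many $\beta$, no periodic pattern attains the minimum.

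## 1 Introduction

TCP congestion control algorithms are commonly described by their response function, which gives the average window size in terms of the loss rate $p$ and the round trip time (RTT) $R$. For TCP CUBIC, the default algorithm in Linux, the response function in [1] and in the standard [2] is

$$W_{\rm det}(p)=\Big(\frac{C(4-\beta)}{4\beta}\Big)^{1/4}\Big(\frac Rp\Big)^{3/4}.\tag{1}$$

Here $C$ is the growth parameter and $\beta$ is the fraction of the window given up at a loss. The standard value is $\beta=0.3$, and older versions use $\beta=0.2$. The expression is derived for equally spaced losses. Since a loss rate says nothing about spacing, we ask how much throughput the loss rate alone guarantees.

We first recall what is known for other algorithms. In [3], the authors compute the throughput of additive increase multiplicative decrease TCP under stationary losses. At a given loss rate, their expression is smallest for equal spacing. The work closest to our question is [4]. There the authors give conditions under which the equal spacing formula remains a lower bound, up to a small factor, for i.i.d. times between losses, and they apply this to HighSpeed TCP. In [5], the authors choose loss instants optimally by means of a Bellman equation and obtain threshold policies. In all these models the growth rate is determined by the current window. This excludes CUBIC, which remembers its window at the last loss.

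In [6], Poojary and Sharma justify (1) for the deterministic loss model and derive a limiting Markov chain for independent packet losses. For $C=0.4$ and $\beta=0.3$, their Monte Carlo estimate of the coefficient of $(R/p)^{3/4}$ is $1.30$, against $1.05$ in (1). This agrees with the expectation that equal spacing is the worst case. In [7] and [8], the authors search experimentally for adverse network conditions for CUBIC and other algorithms. We are not aware of an earlier sharp throughput bound for CUBIC over all loss patterns.

In this paper, we find this bound in the fluid model of [6], for $0<\beta\le0.3$. It is about four fifths of (1), and i.i.d. times between losses can already bring the throughput down to $0.836$ times (1) or less. We also describe the stationary ergodic patterns which attain the bound, and their dependence on $\beta$.

The reason that equal spacing is not the worst case is simple. Suppose a loss comes late by a fraction $u$ of the time CUBIC needs to regain its previous window. The extra time is proportional to $u$, but the change in the remembered window is proportional to $u^3$. For small $\beta$, eight delays with $u=1/2$ are thus cancelled by one immediate second loss, for which $u=-1$. The window stays at the same level with a quarter fewer losses.

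Our main step is a change of variables which removes the double losses and leaves a supermodular optimization problem. The arguments on ordered minimizers, rotation numbers and mode locking that we then use come from Aubry–Mather theory [9], [10], with the Bellman equation in the form of [11]. Evenly spread sequences are also known to be optimal in queueing control [12]. We prove all that we need from this theory.

Section 2 sets up the model, and Section 3 treats i.i.d. times between losses. In Section 4, we solve the problem for arbitrary patterns. Section 5 gives explicit approximations and studies the dependence on $\beta$. Section 6 lists numerical values, and Section 7 concludes. Some elementary estimates are proved in the Appendix.

## 2 System model for TCP CUBIC

We consider one connection with constant RTT $R$ and a real-valued window. There is no slow start, Reno mode, fast convergence or maximum window. **Throughout, $0<\beta\le0.3$.**

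Let $x_n>0$ be the window just before loss $n$. Let $T_n\ge0$ be the time until the next loss, which we call a *gap*. At time $t$ into this gap, the window is

$$W(t)=C(t-K_n)^3+x_n,\qquad K_n=(\beta x_n/C)^{1/3}.$$

Thus $W(0)=(1-\beta)x_n$ and $x_{n+1}=W(T_n)$. The number of packets sent in the gap is $N_n=R^{-1}\int_0^{T_n}W(t)\,dt$. A zero gap means two successive window reductions at one epoch. Corollary 1 shows that, for small $p$, it is harmless to allow this.

A *loss pattern* is a choice of $x_0$ and $\{T_n\}$, or equivalently of $\{x_n\}$. We call it periodic, or stationary ergodic, if $\{x_n\}$ is so. It has *loss rate* $p\in(0,\infty)$ if $n^{-1}\sum_{i<n}N_i\to1/p$. Its average window size is

$$\overline W=\liminf_{n\to\infty}\frac{R\sum_{i<n}N_i}{\sum_{i<n}T_i},$$

and its throughput is $\overline W/R$. We wish to find

$$\kappa(\beta)=\inf\ \overline W/W_{\rm det}(p),$$

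where the infimum is over all patterns with loss rate $p$. A pattern attaining the infimum is called *worst*.

Put $y_n=K_n^3$, $u_n=T_n/K_n-1$ and $A_n=\beta RN_n/C$. Then

$$y_{n+1}=y_n(1+\beta u_n^3),\qquad A_n=y_nT_n+\tfrac\beta4\big((T_n-K_n)^4-K_n^4\big)=y_nT_n\,m(u_n),\tag{2}$$

where $m(u)=1-\frac\beta4(1-u)(1+u^2)$. The function $m$ is increasing, and $m(-1)=1-\beta$.

Let $\overline A=\beta R/(Cp)$ be the limiting average of the $A_n$, and let $\overline T$ be the upper limit of the averages of the $T_n$. From (1),

$$\frac{\overline W}{W_{\rm det}(p)}=\Big(\frac{\overline A}{m(0)\,\overline T^{\,4}}\Big)^{1/4}.\tag{3}$$

The *rescaling* $(x_n,T_n,A_n)\mapsto(s^3x_n,sT_n,s^4A_n)$ maps patterns to patterns and preserves (3). Hence $\kappa$ does not depend on $p$, $R$ or $C$.

## 3 Model with independent gaps

We begin by showing that no coordination between the losses is needed to go well below (1).

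**Proposition 1.** *Let the gaps be i.i.d., equal to $0$ with probability $1/9$ and to a positive constant otherwise. For a suitable law of $x_0$, the pattern is stationary ergodic and satisfies, almost surely,*

$$\frac{\overline W}{W_{\rm det}(p)}\le\Big(\frac34\Big)^{3/4}\left(\frac{1+\frac{2\beta}{12-23\beta}-\frac{5\beta}{32}}{1-\beta/4}\right)^{1/4}\le0.836,$$

*where $p$ is its loss rate.*

*Proof.* By rescaling, we take the constant to be $1$. Then $y_{n+1}=y_n+\beta(T_n-K_n)^3$ is a Feller chain on $[0,1]$, so it has an ergodic invariant law. This law has no atom at $0$, since $y_{n+1}=0$ requires $y_n=T_n=0$. We start the chain from it.

Write $K_n=(2+\xi)/3$ with $\xi\in[-2,1]$. Expanding gives

$$\begin{aligned}27y_n-8&=12\xi+6\xi^2+\xi^3,\\ 27\,\mathbb E[(T_n-K_n)^3\mid\xi]&=-4\xi+2\xi^2-\xi^3,\\ 729\,\mathbb E[(T_n-K_n)^6\mid\xi]&=8+16\xi+40\xi^2+20\xi^4-4\xi^5+\xi^6\le8+16\xi+168\xi^2.\end{aligned}$$

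Since $\mathbb E[y_n]$ is constant in $n$,

$$4\,\mathbb E[\xi]=\mathbb E[2\xi^2-\xi^3]\le4\,\mathbb E[\xi^2].\tag{4}$$

Since $\mathbb E[(y_n-8/27)^2]$ is also constant,

$$2\,\mathbb E\big[\xi^2\big(48+\xi^2(2+\xi)^2\big)\big]=729\beta\,\mathbb E[(T_n-K_n)^6]\le\beta\big(8+184\,\mathbb E[\xi^2]\big).$$

Therefore $\mathbb E[\xi^2]\le\beta/(12-23\beta)$. Using the equality in (4), we get

$$27\,\mathbb E[y_n]=8+\mathbb E[12\xi^2-2\xi^3]\le8+16\,\mathbb E[\xi^2],$$

$$81\,\mathbb E[(1-K_n)^4-K_n^4]=-15-\mathbb E[36\xi^2+3\xi^3]\le-15.$$

By (2), $\overline A\le\frac89\cdot\frac8{27}\big(1+2\mathbb E[\xi^2]-\frac{5\beta}{32}\big)$. Also $\overline T=8/9$, so (3) gives the first bound. This bound increases with $\beta$ and is below $0.836$ at $\beta=0.3$. ∎

## 4 Model with arbitrary loss patterns

### 4.1 A reward for each gap

By (3), we must maximize $\overline T^{\,4}/\overline A$. We give each gap the reward $r=(4T-A)/3$ and use the identity

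$$\max_{s>0}\ \tfrac13\big(4s\overline T-s^4\overline A\big)=\big(\overline T^{\,4}/\overline A\big)^{1/3}.\tag{5}$$

Let $L=-\log(1-\beta)$ and $z_n=L^{-1}\log y_n$. A pattern is now any real sequence whose steps $\omega_n=z_{n+1}-z_n$ are at least $-1$. The step $-1$ is a zero gap. For a step from $z$ to $z'=z+\omega$, define

$$u=\Big(\frac{e^{L\omega}-1}\beta\Big)^{1/3},\qquad F(\omega)=\frac{1+u}{m(u)^{1/3}},\qquad\mu(\omega)=\frac{\log m(u)}L,\qquad w=z+\mu(\omega).$$

From (2), $T=Fe^{Lw/3}$ and $A=Fe^{4Lw/3}$. Hence

$$r(z,z')=F(\omega)\,q(w),\qquad q(w)=\tfrac13\big(4e^{Lw/3}-e^{4Lw/3}\big)\le1.$$

A zero gap shifts $z$ by one unit and earns nothing. This suggests that we allow each step its best integer shift. We set

$$P(w)=\max_{k\in\mathbb Z}q(w-k),\qquad H_k(z,z')=r(z-k,z'-k),\qquad H=\max_kH_k=F(\omega)P(w).$$

We call $k$ *active* if it attains the maximum in $P(w)$. Comparing neighbouring values of $k$ shows that this happens exactly when

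$$(1-\beta)\theta\le e^{L(w-k)}\le\theta,\qquad\theta=\frac4{1+e^{-L/3}+e^{-2L/3}+e^{-L}}.\tag{6}$$

Let $I=[0.027,1]$, let $S=\{(z,z'):z'-z\in I\}$, and let $\Psi(\omega)=\log\big(F(\omega)/(1+\omega)\big)$. The following estimates are proved in the Appendix.

**Lemma 1.**

(a) *$0.99\le P\le1$ and $\int_0^1P(w)\,dw\ge e^{-L^2/54}$.*

(b) *On $S$, with $k$ active, $0<\mu'(\omega)<1$, $F(\omega)|q'(w-k)|\le0.07$ and $e^{L(z'-k)}<4$.*

(c) *$F$ increases on $[0,1]$, $F(1)\le2.13$, and $F'\le0.53$ on $[1,\infty)$. For $0\le s\le1$, $F(-s^3)\le1.13(1-s)$.*

(d) *$F'(0.027)\ge3.5$, $F'(1/12)\le2.1$ and $F'(1/5)\ge0.92$.*

(e) *The number $e^{\Psi(1/8)-L^2/54}$ exceeds each of $1.33$, $F(0.027)$, $e^{\Psi(1/12)}$ and $e^{\Psi(1/5)}$. On $[1/12,1/5]$, $\Psi\le\Psi(1/8)+0.0013$.*

By (b), $w$ is strictly increasing in both $z$ and $z'$ on $S$. For a step in $S$ and an active $k$, put

$$\pi^+=\partial_{z'}H_k=F'P+Fq'\mu',\qquad\pi^-=-\partial_zH_k=F'P-Fq'(1-\mu'),\tag{7}$$

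where $q'=q'(w-k)$. Any two of the numbers $\pi^+$, $\pi^-$ and $F'P$ differ by at most $0.07$.

**Lemma 2.** *On $S$, $\pi^+$ is strictly increasing in $z$, and $\pi^-$ is strictly decreasing in $z'$. Where two indices are active, they give different values of $\pi^+$. If $z<\tilde z$, $t<\tilde t$ and $(z,\tilde t),(\tilde z,t)\in S$, then*

$$H(z,t)+H(\tilde z,\tilde t)>H(z,\tilde t)+H(\tilde z,t).\tag{8}$$

*Moreover, $F$ is strictly concave on $I$.*

*Proof.* Let $y=e^{L(z-k)}$ and $y'=e^{L(z'-k)}$. The gap from $y$ to $y'$ has length $T=y^{1/3}+((y'-y)/\beta)^{1/3}$, and $\partial A/\partial T=y'$ at fixed $y$. Thus

$$\frac{\partial H_k}{\partial y'}=\frac{4-y'}{9\beta^{1/3}(y'-y)^{2/3}}.$$

For active $k$ we have $y<y'<4$, and so $\partial_z\partial_{z'}H_k>0$.

As $z$ or $z'$ increases, the active index can change only from $k$ to $k+1$. At such a change $q'$ jumps from a negative to a positive value. Since $0<\mu'<1$, (7) shows that $\pi^+$ jumps up and $\pi^-$ jumps down. This proves the claims about $\pi^\pm$.

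The rectangle in (8) lies in $S$, and integrating $\pi^+$ over $[t,\tilde t]$ gives (8). Finally, at $w=0$ the index $0$ is active, so

$$0<\partial_z\partial_{z'}r=-F''+Fq''(0)\mu'(1-\mu').$$

As $q''(0)<0$, we get $F''<0$. ∎

### 4.2 The smallest average window size

We first allow only steps in $I$. Consider the Bellman equation

$$V(z)=\min_{z'-z\in I}\{g-H(z,z')+V(z')\},\qquad V(z+1)=V(z)+g.\tag{9}$$

Here $g$ is the price of one loss. The second condition charges this price for each unit shift.

A *solution* is a pair $(g,V)$ satisfying (9), with $V$ locally bounded and lower semicontinuous. A step attaining the minimum is *tight*, and so is a path made of such steps. An infinite tight path starts from every point.

**Proposition 2.** *Equation (9) has a solution. For every solution,*

$$\log g\ge\max_I\Psi-L^2/54,\tag{10}$$

*and the lengths of the tight steps lie in a compact subset of the interior of $I$. The function $V$ is Lipschitz. Wherever $V'(z)$ exists, it lies in $[0.56,3]$ and equals $\pi^-$ for every tight step from $z$.*

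*Proof.*

**Step 1: Existence.** For $g\ge0$, give a step in $S$ the cost $c=g(1+\omega)-H$. Let $U_n(z)$ be the least cost of $n$ steps from $z$. This function is continuous and has period $1$.

Two steps in $I$ join any two points modulo $1$, so the oscillation of $U_n$ is at most $4\sup|c|$. Also $\max U_n$ is subadditive and $\min U_n$ is superadditive in $n$. Hence $U_n-n\lambda(g)$ is uniformly bounded for some number $\lambda(g)$. The function $\lambda$ is Lipschitz, negative at $0$ and positive for large $g$. We choose $g$ with $\lambda(g)=0$.

The function $U(z)=\liminf_{n\to\infty,\,t\to z}U_n(t)$ is bounded, periodic and lower semicontinuous. Since $I$ is compact and $c$ is continuous, the recursion $U_{n+1}(z)=\min_{\omega\in I}\{c+U_n(z+\omega)\}$ passes to this limit. Then $V(z)=U(z)+gz$ solves (9).

**Step 2: Mean step of a tight path.** Take any solution. For a path with steps in $I$,

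$$\sum_{i<n}H(z_i,z_{i+1})\le ng+V(z_n)-V(z_0)=g(n+z_n-z_0)+O(1),\tag{11}$$

with equality exactly for tight paths. For a constant irrational step $\omega$, equidistribution gives $F(\omega)\int_0^1P\le g(1+\omega)$. Lemma 1(a) and continuity now give (10).

Let $\bar\omega$ be a limit point of $(z_n-z_0)/n$ along a tight path. Since $H\le F$ and $F$ is concave,

$$\log g\le\Psi(\bar\omega).\tag{12}$$

The set $\{\omega\in I:F(\omega)\ge g(1+\omega)\}$ is contained in the set where $\Psi\ge\Psi(1/8)-L^2/54$. By concavity the latter is an interval containing $1/8$. Lemma 1(e) therefore gives $1/12<\bar\omega<1/5$.

If $(z,z')$ and $(\tilde z,\tilde z')$ are tight and $z<\tilde z$, then $z'\le\tilde z'$. Otherwise, exchanging the endpoints and using (8) would contradict (9). Hence the largest tight successor $\Phi_+(z)$ is nondecreasing in $z$. It also commutes with integer shifts.

If a tight path has $z_j\ge z_0+l$ with $l\in\mathbb Z$, it follows that $\Phi_+^{nj}(z_0)\ge z_0+nl$ for all $n$. The smallest successor gives the opposite comparison. Thus

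$$\begin{aligned}z_j\ge z_0+l&\ \Longrightarrow\ \text{some tight path has }\bar\omega\ge l/j,\\ z_j\le z_0+l&\ \Longrightarrow\ \text{some tight path has }\bar\omega\le l/j.\end{aligned}\tag{13}$$

In particular, every tight path has $z_5<z_0+1<z_{12}$.

**Step 3: Bounds on $\pi^-$.** Take a tight path and any active indices $k_i$. Write $\pi_i^\pm$ for the values (7) at step $i$. By (11), the point $z_i$ maximizes

$$H_{k_{i-1}}(z_{i-1},t)+H_{k_i}(t,z_{i+1})$$

among those $t$ which keep both steps in $I$. So $\pi_{i-1}^+\ge\pi_i^-$ if $z_i$ can be lowered, and $\pi_{i-1}^+\le\pi_i^-$ if it can be raised.

Let $j\le4$ be the first index with $\omega_j<1/5$. We claim that

$$\omega_i<1\quad\text{and}\quad\pi_i^-\ge0.84-0.07(j-i),\qquad0\le i\le j.$$

For $i=j$ this follows from $F'P\ge0.92\cdot0.99$. If it holds for some $i\ge1$, then $z_i$ can be lowered, so $\pi_{i-1}^+\ge\pi_i^-\ge0.63$. This gives $F'(\omega_{i-1})\ge0.56>F'(1)$, and the claim follows for $i-1$. We conclude that $\pi_0^-\ge0.56$ and $F'(\omega_0)\ge0.56$.

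Next let $j\le11$ be the first index with $\omega_j>1/12$. We claim that

$$\omega_i>0.027\quad\text{and}\quad\pi_i^-\le2.17+0.07(j-i),\qquad0\le i\le j.$$

For $i=j$ this follows from Lemma 1(d). If it holds for some $i\ge1$, then $z_i$ can be raised, so $\pi_{i-1}^+\le\pi_i^-\le2.87$. This gives $F'(\omega_{i-1})\le2.94/0.99<3<F'(0.027)$, and the claim follows for $i-1$. We conclude that $\pi_0^-\le3$ and $F'(\omega_0)\le3$.

**Step 4: Regularity.** All tight steps satisfy $0.56\le F'(\omega)\le3$, so they stay away from the ends of $I$. Hence there is an $\epsilon>0$ such that, for every tight $(z,z')$ with $k$ active,

$$V(t)-V(z)\le H_k(z,z')-H_k(t,z')\qquad\text{for }|t-z|\le\epsilon.$$

The right side is $\pi^-(t-z)+O((t-z)^2)$, uniformly in $z$. This proves the claims about $V$. ∎

We now show that steps outside $I$, other than zero gaps, are of no use.

**Proposition 3.** *For every solution of (9),*

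$$\kappa(\beta)=\big((1-\beta/4)\,g^3\big)^{-1/4}.\tag{14}$$

*In particular, $g$ is unique. There is a stationary ergodic worst pattern.*

*Proof.*

**Step 1: An inequality for all gaps.** For $\omega\ge-1$, put

$$J=g+V(z+\omega)-V(z)=V(z+\omega+1)-V(z),\qquad D=J-r(z,z+\omega).$$

We claim that $D\ge0$, with equality exactly for zero gaps and for tight steps at which the index $0$ is active.

This is clear for $\omega=-1$ and for $\omega\in I$. In the other cases it suffices to show that $J>F(\omega)$. We use Proposition 2 and Lemma 1(c),(e).

- If $0\le\omega<0.027$, then $J\ge g>F(0.027)\ge F(\omega)$.
- If $\omega>1$, then $J\ge2g+0.56(\omega-1)>2.13+0.53(\omega-1)\ge F(\omega)$.
- If $\omega=-s^3$ with $2/3\le s<1$, then $J\ge0.56(1-s^3)\ge0.56\cdot\frac{19}9(1-s)>1.13(1-s)$.
- If $\omega=-s^3$ with $0<s<2/3$, then $J\ge1.33-3s^3>1.13(1-s)$. The last inequality holds at both ends of the interval, and hence throughout by concavity.

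**Step 2: The bound.** Consider a pattern with a loss rate, so that $A_n=O(n)$. The ratio $A/T^4=m(u)/(1+u)^3$ is bounded away from $0$, and $y_{n+1}\le\max(y_n,T_n^3)$. Hence $y_n=O(n^{3/4})$, and $\limsup V(z_n)/n\le0$.

Summing $D\ge0$ along the pattern gives $4\overline T-\overline A\le3g$. Applying this to all rescalings and using (5), we get $\overline T^{\,4}/\overline A\le g^3$.

**Step 3: Attainment.** Take a tight path $\{\zeta_i\}$ with steps $\omega_i$ and active indices $k_i$. Since $0<\mu'<1$,

$$w_{i+1}-w_i=\omega_i+\mu(\omega_{i+1})-\mu(\omega_i)\quad\text{lies between }\omega_i\text{ and }\omega_{i+1}.\tag{15}$$

This difference is therefore in $(0,1)$, and (6) gives $k_{i+1}-k_i\in\{0,1\}$.

Form the pattern which steps from $\zeta_i-k_i$ to $\zeta_{i+1}-k_i$, and then has a zero gap if $k_{i+1}=k_i+1$. By (6), its sequence $\{z_n\}$ is bounded. It has $D=0$ at every gap.

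For any pattern with these two properties, let $(\tau,\alpha)$ be a limit point of the averages of $(T_n,A_n)$. Then $4\tau-\alpha=3g$. Step 1, applied to the rescalings, gives $4s\tau-s^4\alpha\le3g$ for all $s>0$. Differentiating at $s=1$ shows that $\tau=\alpha=g$. Thus the pattern has a loss rate and attains the bound, which proves (14).

The patterns with $D\equiv0$ and $z_n$ in a fixed large interval form a nonempty compact set, which the shift maps into itself. Any ergodic invariant law on this set gives a stationary ergodic worst pattern. ∎

**Corollary 1.** *Fix $C$, $R$ and $\beta$, and require all gaps to be at least $R$. The infimum of $\overline W/W_{\rm det}(p)$ over such patterns tends to $\kappa(\beta)$ as $p\to0$.*

*Proof.* Take the stationary ergodic pattern just constructed, and replace $z_n$ by $(1-\delta)z_n$ for a small $\delta>0$. All steps are now at least $-1+\delta$, so the gaps are bounded away from $0$. By uniform continuity, the ratio (3) tends to $\kappa$ as $\delta\to0$. Rescaling to loss rate $p$ multiplies the gaps by a constant times $p^{-1/4}$, so they exceed $R$ for small $p$. ∎

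### 4.3 Structure of the worst patterns

A *loss epoch* is a positive time at which at least one loss occurs. We call it *double* if it carries two losses.

**Proposition 4.** *There is a number $\rho=\rho(\beta)\in(1/12,1/5)$ such that every stationary ergodic worst pattern has the following properties almost surely.*

1. *Every loss epoch carries one or two losses.*
2. *Among any $j$ consecutive loss epochs, either $\lfloor j\rho\rfloor$ or $\lceil j\rho\rceil$ are double.*
3. *The pattern is periodic if and only if $\rho$ is rational.*

For irrational $\rho$, property 2 says that the single and double epochs form a Sturmian sequence.

*Proof.*

**Step 1: The rotation number.** Fix a solution of (9). Tight steps are interior to $I$. So Step 3 of Proposition 2 gives $\pi_{i-1}^+=\pi_i^-$ along tight paths, for all choices of active indices.

Let $\Omega$ be the set of endpoints $z'$ of tight steps. It is closed and invariant under integer shifts. Since every tight step can be continued, Lemma 2 has three consequences. Each tight step has a unique active index. Each point has at most one tight predecessor. Each $z\in\Omega$ has exactly one tight successor $\Phi(z)$.

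The map $\Phi:\Omega\to\Omega$ is increasing and commutes with integer shifts. Hence the oscillation of $\Phi^n(z)-z$ is at most $1$. By subadditivity, $(\Phi^n(z)-z)/n$ has a limit $\rho$ which does not depend on $z$.

Every tight path enters $\Omega$ after one step, so it has mean step $\rho$. Thus $1/12<\rho<1/5$. By (13), every tight path $\{\zeta_i\}$ satisfies

$$\lceil j\rho\rceil-1<\zeta_{i+j}-\zeta_i<\lfloor j\rho\rfloor+1.\tag{16}$$

**Step 2: Worst patterns give tight paths.** Rescale a stationary ergodic worst pattern so that $\overline T=\overline A=g$. Then

$$\frac1n\sum_{i<n}D_i=g-\frac1n\sum_{i<n}r(z_i,z_{i+1})+\frac{V(z_n)-V(z_0)}n\longrightarrow0$$

in probability. As $D_i\ge0$, the ergodic theorem gives $D_i=0$ almost surely.

Let $k_i$ be the number of zero gaps before the $i$th positive gap. Delete the zero gaps, and shift the $i$th remaining step up by $k_i$. By Step 1 of Proposition 3, the result is a tight path $\{\zeta_i\}$ with active indices $k_i$. Property 1 now follows from (15).

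**Step 3: Counting double epochs.** The number of double epochs among $j$ consecutive ones is of the form $k_{i+j}-k_i$. Suppose first that $j\rho$ is not an integer. Since $w$ increases in both endpoints of a step, (16) gives

$$\lfloor j\rho\rfloor<w_{i+j}-w_i<\lceil j\rho\rceil.$$

By (6), $k_{i+j}-k_i$ is one of these two integers.

Now suppose that $j\rho=l$ is an integer. The orbits of the increasing map $\Phi^j-l$ are monotone, and they are bounded by (16). Hence $\zeta_{i+j}-\zeta_i-l\to0$. Conditioned on $T_0>0$, this sequence is stationary, so it vanishes identically. Thus $k_{i+j}=k_i+l$, and the pattern has period $j+l$.

This proves property 2, and periodicity for rational $\rho$. Zero gaps have frequency $\rho/(1+\rho)$, so periodicity in turn forces $\rho$ to be rational. This frequency also shows that $\rho$ does not depend on the chosen solution. ∎

## 5 Asymptotic approximations

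We first approximate $\kappa$ and $\rho$ in Section 5.1. We use the result in Section 5.2 to show that both cases of Proposition 4 occur.

### 5.1 Approximations for $\kappa$ and $\rho$

Define

$$u_*=\Big(\frac{(1-\beta)^{-1/8}-1}\beta\Big)^{1/3},\qquad\kappa_*(\beta)=\Big(\frac{m(u_*)}{m(0)}\Big)^{1/4}\Big(\frac9{8(1+u_*)}\Big)^{3/4}.$$

**Proposition 5.** *For $0<\beta\le0.3$,*

$$e^{-0.001}\,\kappa_*(\beta)\le\kappa(\beta)\le e^{L^2/72}\,\kappa_*(\beta).\tag{17}$$

*As $\beta\to0$, we have $\kappa(\beta)\to(3/4)^{3/4}$ and*

$$\Big|\frac1{\rho(\beta)}-8+\frac{9\beta}8\Big|\le\frac\beta{\sqrt2}+O(\beta^2).\tag{18}$$

*Proof.* From (10) and (12),

$$\max_I\Psi-L^2/54\le\log g\le\Psi(\rho).\tag{19}$$

The number $\kappa_*$ is the right side of (14) with $\log g$ replaced by $\Psi(1/8)$. So (17) follows from Lemma 1(e).

**Step 1: Expansion of $\Psi$.** Write $\omega=v^3$, $d=v-1/2$ and $\Delta(v)=\log\big(F(v^3)/(1+v)\big)$. Then

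$$\Psi(\omega)=\log\tfrac43-\log\big(1+\tfrac43d^2\big)+\Delta(v).\tag{20}$$

The function $\Delta$ is smooth in $(L,v)$ up to $L=0$, for $v\in[0.3,1]$. From $u=v\big(1+L(1+v^3)/6+O(L^2)\big)$ we obtain

$$\Delta(v)=\tfrac L{12}(1+v-v^2+v^3)+O(L^2),$$

and this expansion may be differentiated in $v$. By (19) and (20), $\rho=1/8+O(L)$ and $g\to4/3$. This gives the limit of $\kappa$. For $d=O(L)$,

$$\Psi(\omega)=\Psi(1/8)+\frac{3L^2}{4096}-\frac43\Big(d-\frac{3L}{128}\Big)^2+O(L^3).\tag{21}$$

**Step 2: A sharper form of (19).** Let $\langle\cdot\rangle$ denote limiting averages along a tight path. We take them along a subsequence on which all the averages below exist. By (11) and (10),

$$\langle FP\rangle=g(1+\rho)\ge F(\rho)e^{-L^2/54}.$$

For small $L$, $F''$ is bounded above on $I$ by a negative constant. Since $P\le1$, it follows that $\langle(\omega_i-\rho)^2\rangle=O(L^2)$. By (15), $\langle|w_{i+1}-w_i-1/8|\rangle=O(L)$.

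Let $\|w\|$ be the distance from $w$ to the nearest integer. Taylor expansion of $q$ gives

$$1-P(w)=\tfrac29L^2\|w\|^2+O(L^3).$$

Eight points spaced $1/8$ apart modulo $1$ have representatives in $[-1/2,1/2)$ which form an arithmetic progression. The mean of $\|w\|^2$ over these points is at least the variance of the progression, which is $63/768$. Splitting the path into blocks of eight, we get $\langle\|w_i\|^2\rangle\ge63/768-O(L)$.

Also $\langle F\rangle\le F(\rho)$ and $\langle|F-F(\rho)|\rangle=O(L)$. Therefore

$$\log g\le\Psi(\rho)-\frac{63}{64}\cdot\frac{L^2}{54}+O(L^3).$$

Together with (10), this gives $\max_I\Psi-\Psi(\rho)\le L^2/3456+O(L^3)$. By (21), the number $d=\rho^{1/3}-1/2$ satisfies

$$\Big|d-\frac{3L}{128}\Big|\le\frac L{48\sqrt2}+O(L^2).$$

Since $1/\rho=8-48d+O(L^2)$ and $L=\beta+O(\beta^2)$, we obtain (18). ∎

As $9/8>1/\sqrt2$, we have $\rho(\beta)>1/8$ for all small $\beta$. Doubling exactly every eighth epoch is thus the limiting rule, but it is not a worst pattern for any sufficiently small $\beta>0$.

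### 5.2 Dependence on the drop factor

By a *devil's staircase* we mean a continuous nonconstant function which is locally constant on a dense open set. We do not assert monotonicity.

**Proposition 6.** *The function $\rho$ is a devil's staircase on $(0,0.3]$. It takes every value in some interval $(1/8,1/8+\epsilon)$, and it takes each rational value there on a whole interval of $\beta$. For uncountably many $\beta$, no periodic pattern is worst.*

*Proof.*

**Step 1: Continuity.** Normalize solutions by $V(0)=0$, so that $g=V(1)$. They are all $3$-Lipschitz. If $\beta_n\to\beta\in(0,0.3]$, then along a subsequence the solutions converge locally uniformly to a solution at $\beta$. Along a further subsequence, tight paths from a given point converge to a tight path. The bound $|\zeta_j-\zeta_0-j\rho|\le1$ from (16) passes to the limit. Hence every limit point of $\rho(\beta_n)$ equals $\rho(\beta)$.

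**Step 2: Rational values.** We show that no $\beta$ is a limit point of both $\{\rho>l/j\}$ and $\{\rho<l/j\}$. Suppose that some $\beta$ is. Step 1 and (16) then give two solutions $V_a$ and $V_b$ at $\beta$ with the following property. From every $z$ there start a $V_a$-tight path $a$ and a $V_b$-tight path $b$ such that

$$b_j\le z+l\le a_j.\tag{22}$$

Up to time $j$, the paths $\max(a,b)$ and $\min(a,b)$ have steps in $I$. They have the same endpoints as $a$ and $b$ respectively. By (8), their combined reward is at least that of $a$ and $b$. By (11), $\max(a,b)$ must then be $V_a$-tight.

Suppose that both solutions are differentiable at $z$. By Proposition 2 and Lemma 2, each has only one tight step from $z$. So $b_1\le a_1$. As $\pi^-$ decreases in $z'$, this gives $V_a'(z)\le V_b'(z)$. Both functions increase by the same $g$ over a unit interval, and therefore $V_a=V_b$.

For almost every $z$, the tight path from $z$ is unique. Now (22) gives $a_j=z+l$, so $z\in\Omega$. Since $\Omega$ is closed, $\Omega=\mathbb R$. The map $\Phi$ is locally bounded and has a closed graph, so it is continuous. The unique active index $k(z)$ of the step $(z,\Phi(z))$ is then locally constant on $\mathbb R$. This contradicts $k(z+1)=k(z)+1$.

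**Step 3: The staircase.** The closures of $\{\rho>l/j\}$ and $\{\rho<l/j\}$ in $(0,0.3]$ are disjoint. By connectedness, any interval meeting both sets contains an open interval on which $\rho=l/j$. Thus every interval of parameters contains an open interval on which $\rho$ is constant.

By (18), $\rho(\beta)$ tends to $1/8$ strictly from above. The claims about its values follow by continuity. Finally, a periodic pattern with a uniformly random phase is stationary ergodic. By Proposition 4, it cannot be worst when $\rho$ is irrational. ∎

## 6 Numerical results

We have $\kappa_*(0.3)\approx0.79899$ and $\kappa_*(0.2)\approx0.80164$. Hence (17) gives

$$0.798\le\kappa(0.3)\le0.801,\qquad0.800\le\kappa(0.2)\le0.803.$$

Table 1 compares the loss models for $C=0.4$. The first row quotes the Monte Carlo estimates of [6] for small $p$. The other rows are evaluations of (1) and of our bounds, and involve no simulation.

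**Table 1.** Coefficient of $(R/p)^{3/4}$ in the average window size.

| Loss model | $\beta=0.3$ | $\beta=0.2$ |
|---|---|---|
| Independent packet losses [6] | $1.30$ | $1.54$ |
| Equal gaps, equation (1) | $1.054$ | $1.174$ |
| I.i.d. gaps of Proposition 1 | at most $0.881$ | at most $0.964$ |
| Worst pattern | $0.841$ to $0.844$ | $0.940$ to $0.942$ |

With the standard parameters, every loss pattern of rate $p$ in our model therefore gives $\overline W\ge0.841\,(R/p)^{3/4}$. The coefficient cannot be raised to $0.844$.

## 7 Conclusion

We have determined the throughput which a loss rate guarantees to a fluid TCP CUBIC connection with $\beta\le0.3$. Unlike for TCP Reno, equal spacing is not the worst case, and the guarantee is about 20% below the standard response function. The stationary worst patterns mix single and double losses as evenly as possible. They are periodic for some drop factors and aperiodic for others. Our results do not cover larger drop factors, the Reno mode or fast convergence, and we do not know whether $\rho$ is monotone.

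## Appendix: Proof of Lemma 1

We use $L\le0.357$ and $1\le L/\beta\le1.189$. Write $Y=e^{L\omega}=1+\beta u^3$. From

$$m'=\tfrac\beta4(1-2u+3u^2),\qquad(1+u)m'=Y-m,\qquad\frac{du}{d\omega}=\frac{LY}{3\beta u^2},$$

we obtain, for $\omega>0$,

$$\mu'(\omega)=\frac Ym\cdot\frac{(1/u-1)^2+2}{12},\qquad F'(\omega)=\frac L\beta\cdot\frac{Y(4-Y/m)}{9u^2m^{1/3}}.\tag{23}$$

For $0\le\omega\le1$ we have $u\ge\omega^{1/3}$, $m\ge0.925$ and $Y/m\le1/(0.7\cdot0.925)<1.55$.

**Part (a).** For active $k$, (6) shows that $\eta=e^{L(w-k)}$ lies in $[0.82,1.19]$. On this interval,

$$q=\tfrac13\eta^{1/3}(4-\eta)\ge0.99,\qquad|q'|=\tfrac{4L}9\eta^{1/3}|1-\eta|\le0.032.$$

Let $h(x)=\sinh(x)/x$. Integrating $P\ge q$ over the best unit interval and using (5) gives

$$\int_0^1P\ge\big(h(L/6)^4/h(2L/3)\big)^{1/3}.$$

Now $h(x)=\prod_{n\ge1}\big(1+x^2/(\pi n)^2\big)$, and $1+16t\le(1+t)^4e^{12t}$ for $t\ge0$. Hence $h(2L/3)\le h(L/6)^4e^{L^2/18}$, which proves (a).

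**Part (c).** By (23), $F$ increases on $[0,1]$. For $\omega\ge1$ we have $u\ge1$ and $1\le m\le u^3$. So $F(1)\le1+(1-\beta)^{-1/3}\le2.13$. Since $Y(4-Y/m)\le4m$, we also get $F'\le4L/(9\beta)\le0.53$ for $\omega\ge1$.

For $\omega=-s^3$, concavity gives $|u|^3=(1-e^{-Ls^3})/(1-e^{-L})\ge s^3$. As $m\ge0.7$, we get $F\le1.13(1-s)$.

**Part (b).** On $I$ we have $u\ge0.3$, so (23) gives $0<\mu'\le1.55\cdot0.621<1$. Also $F|q'|\le2.13\cdot0.032<0.07$. Finally, $e^{L(z'-k)}=\eta Y/m\le1.19\cdot1.55<4$.

**Part (d).** Let $\omega=v^3$ with $0.3\le v\le0.6$, and let $\Delta$ be as in (20). Put $t=L\omega\le0.0772$. Then $u=\sigma v$ and $du/dv=\sigma\chi$, where

$$\sigma=\Big(\frac L\beta\cdot\frac{e^t-1}t\Big)^{1/3}\in[1,1.074],\qquad\chi=\frac t{1-e^{-t}}\in[1,1.04].$$

Hence $0.3\le u\le0.645$, $0.925\le m\le1$ and $0<m'\le0.072$. It follows that $1\le e^\Delta\le1.06$. Moreover,

$$\Delta'(v)=\frac{\sigma-1}{(1+u)(1+v)}+\frac{\sigma(\chi-1)}{1+u}-\frac{\sigma\chi m'}{3m}.$$

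The three fractions are nonnegative and are at most $0.044$, $0.034$ and $0.03$ respectively. Thus

$$-0.03\le\Delta'\le0.08.\tag{24}$$

So $3v^2F'(\omega)=e^\Delta\big(1+(1+v)\Delta'\big)$ lies in $[0.95,1.2]$. This gives (d).

**Part (e).** We use the identity (20), the bounds (24), and $L^2/54<0.0024$. First,

$$e^{\Psi(1/8)-L^2/54}>\tfrac43e^{\Delta(1/2)-0.0024}>1.33\,e^{\Delta(1/2)}.$$

The right side is at least $1.33$. It also exceeds $F(0.027)$, since $F(0.027)\le1.3\,e^{\Delta(1/2)+0.006}$.

At $\omega=1/5$ we have $d=0.0848\ldots$, so $\Psi(\omega)-\Psi(1/8)\le0.0068-0.0095$. At $\omega=1/12$ we have $d=-0.0632\ldots$, so $\Psi(\omega)-\Psi(1/8)\le0.0019-0.0053$. Both differences are below $-0.0024$.

On $[1/12,1/5]$ we have $|d|<0.1$, and therefore

$$\Psi(\omega)-\Psi(1/8)\le0.08|d|-1.32d^2<0.0013.\qquad∎$$
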